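# Zeroth-order Distributed Online Optimization with Nearly Half of the Edges Randomly Byzantine, on Known Well-Connected Two-Way Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sublinear dynamic regret under Byzantine edge attacks was recently obtained using a connected backbone of trusted edges. We show that no trusted edge is needed when the compromised edges are placed at random. Fix $p<1/2$ and $\eta\in(0,1]$. Let $n$ agents communicate over any known two-way network whose edge connectivity is at least $C_p(\log n)^{1+\eta}$ and whose edges are active at bounded intervals. Each directed edge is permanently compromised with probability $p$, independently across links. The adversary is computationally unbounded and sees everything except future random choices. We give a randomized polynomial-time algorithm that, with probability at least $1-1/n$ over the placement and the offline design, confines every attack to a number of rounds independent of the horizon $T$. For convex Lipschitz losses fixed in advance and two-point feedback, its expected dynamic regret for the unweighted sum is $O(\sqrt{T(1+P_T)})$, where $P_T$ is the path length of the comparator. No expansion is assumed. At connectivity $C_p\log n$ the same holds with complexity $n^{O(\log\log n)}$. The threshold $1/2$ is optimal on every network, and the order $\log n$ cannot be lowered in general.

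## 1. Introduction

### 1.1 Background and motivation

In distributed online convex optimization (DOCO), agents track the minimizer of a changing sum of private losses. A Byzantine edge attack alters their messages in transit. The agents themselves remain honest, so the original unweighted sum is still the right objective.

Liu, Tang and Mei [1] proved that this objective admits sublinear dynamic regret with zeroth-order feedback. They require identifiable trusted edges that are jointly strongly connected. In their first experiment, edge types are drawn independently on a fixed network and then repeated periodically. We ask whether trust is needed at all under such a random placement.

Without trust, the usual guarantees for general networks limit the total number of attacked edges to less than half of the minimum cut. A constant compromise probability exceeds this limit by a factor of order $n$ or more. Retransmission does not help, because a compromised edge stays compromised. Voting over routes can fail too: in a network without short cycles, alternative routes are long and most of them are corrupted.

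This paper shows that every rate below one half can nevertheless be tolerated efficiently on known two-way networks, under a condition on the minimum cut alone.

### 1.2 Literature review

Under node attacks, exact minimization of the sum is impossible in general [2]. Under edge attacks, $F$ worst-case links can be overcome exactly when the edge connectivity exceeds $2F$ [3]. Hitron and Parter [4] give short-message protocols at this threshold, with a round bound exponential in $F$. Lee and Panagou [5] obtain exact distributed Q-learning under a two-hop redundancy condition.

A constant fraction of faults has been handled on special networks. Upfal [6] reaches almost all nodes of strong expanders, using exponential computation. Bafna and Minzer [7] construct networks on which this can be done efficiently. Fischer and Parter [8] treat complete graphs.

Random permanent Byzantine links were studied by Pelc [3]. The closest result is that of Berman, Diks and Pelc [9], who broadcast in logarithmic time for every $p<1/2$. Their algorithm chooses which pairs of nodes communicate. For prescribed graphs, logarithmic minimum cuts govern a related recovery problem [10], in which a central observer sees all measurements. We know of no earlier efficient protocol for a constant rate of Byzantine links on arbitrary networks of polylogarithmic connectivity.

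**Table 1. Guarantees under Byzantine edge attacks**

| Reference | Network | Compromised edges | Trusted edges | Guarantee |
|---|---|---|---|---|
| [1] | Directed, time-varying | Any untrusted ones | Connected backbone | Dynamic regret |
| [4] | $(2F+1)$-edge-connected | Any $F$ | None | Broadcast |
| [5] | Two-hop redundant | Any $F$ per round | None | Exact Q-learning |
| [7] | Specially built | Small constant fraction | None | Most nodes communicate |
| [8] | Complete | Small fraction at each node | None | All-to-all communication |
| [9] | Chosen by the algorithm | Random, $p<1/2$ | None | Broadcast |
| This work | Known, two-way, connectivity $\ge C_p(\log n)^{1+\eta}$ | Random, $p<1/2$ | None | Dynamic regret of optimal order in $T,P_T$ |

### 1.3 Contributions

The following results hold in the model of Section 2.2.

a) We show that every sufficiently connected multigraph contains a subgraph on which messages can be efficiently decoded at any compromise rate below $1/2$. The decoder selects among polynomially many candidates by semidefinite programming.

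b) We cover the whole network by repeatedly contracting such subgraphs. Composing their protocols directly would multiply the costs. We instead use them to audit ordinary flooding, which makes the costs add and limits the total time during which an attack can interfere.

c) We obtain exact consensus outside a bounded number of rounds, and dynamic regret of optimal order in $T$ and $P_T$. We also show that the rate $1/2$ and the logarithmic order of connectivity are best possible.

Section 2 gives the model and algorithm, and Section 3 states the guarantees. Section 4 concludes. Proofs are in the appendices.

*Notation.* A *link* is undirected and consists of two directed *edges*. We write $\mathbb B$ and $\mathbb S$ for the Euclidean unit ball and sphere, and $\mathcal P_X$ for projection onto $X$. The symbol $\bot$ denotes a detected failure.

## 2. Preliminaries, Problem Formulation and Algorithm Design

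### 2.1 Preliminaries: zeroth-order DOCO

In round $t=1,\dots,T$, where $T\ge2$, agent $i\in V=\{1,\dots,n\}$ chooses $x_t^i\in X\subset\mathbb R^d$. It then evaluates its loss $f_t^i$ at two points. Put $f_t=\sum_i f_t^i$. For comparators $y_1,\dots,y_T\in X$, define
$$
\mathrm{regret}_T^i=\sum_{t=1}^T\big(f_t(x_t^i)-f_t(y_t)\big),\qquad P_T=\sum_{t<T}\|y_{t+1}-y_t\|.
$$
Taking $y_t$ to minimize $f_t$ gives the criterion of [1].

**Assumption 1.** The set $X$ is compact and convex, has diameter $D$, and contains $r\mathbb B$ for some $r>0$. Every $f_t^i$ is convex and $L$-Lipschitz on $X$. Losses and comparators are fixed before the first round.

### 2.2 Problem formulation: randomly placed Byzantine edges

Fix a rational $p\in(0,1/2)$ and a number $\eta\in[0,1]$. With $1/0=\infty$, set
$$
\varepsilon=(1-2p)/8,\qquad \omega=\min\{1/\eta,\ \ln\ln n\}.
$$

**Assumption 2.** The network $G$ is a known loopless multigraph with $n\ge16$ agents and $m\le n^3$ links. Its edge connectivity satisfies
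$$
\kappa\ge330\,\varepsilon^{-2}(\ln n)^{1+\eta}. \tag{1}
$$
Rounds are synchronous. The active edges may vary arbitrarily, but each edge is active at least once in any $B$ consecutive rounds, where $B$ is known.

**Assumption 3.** A set $A$ of compromised edges is drawn once, independently of the offline design, and is hidden from the agents. The two indicators belonging to a link follow a known rational law on $\{0,1\}^2$ with both marginals $p$. Different links are independent. The adversary can replace, suppress or insert messages on any edges of $A$. It knows the design, the losses and every random choice made so far, but no future random choice.

The two directions of a link may thus be compromised independently or together. The edges actually attacked can be any adaptively changing subset of $A$.

We group rounds into *steps* of $B$ rounds. A sender repeats one message on each edge throughout a step, and the receiver keeps the first copy. Messages have a fixed format, and missing or malformed ones are read as $\bot$. An edge is *altered* in a step if the retained message differs from the one sent.

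### 2.3 Algorithm design

#### 2.3.1 Clusters and routes

The offline design starts with singleton *clusters* and performs at most $n-1$ merges. At merge $j$, it contracts each current cluster to a vertex and deletes loops. In this multigraph it selects, as specified in Appendix B:

- a connected subgraph $Q_j$ with at least two vertices;
- for every ordered pair of distinct vertices of $Q_j$, a family of walks from the first to the second, called *routes*. Routes may leave $Q_j$.

The vertices of $Q_j$ then become one cluster. This continues until a single cluster remains. The *level* of an edge is the index of the merge that first joins its endpoints. Each cluster acts through one designated member, its *leader*.

Orient each link $e=\{v,w\}$ of $Q=Q_j$, and call its edges $e^+=(v\to w)$ and $e^-=(w\to v)$. Put $\nabla_ez=z_v-z_w$, and let $\Pi$ be the orthogonal projection onto the range of $\nabla$. For an edge indicator vector $c$, define
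$$
\bar c_e=(c_{e^+}+c_{e^-})/2,\qquad \dot c_e=(c_{e^+}-c_{e^-})/2.
$$
Call $c$ *thin* on $Q$ if
$$
\sum_e\bar c_e(\nabla_ez)^2\le(p+\varepsilon)\sum_e(\nabla_ez)^2\ \text{ for all real }z,
\qquad \|\Pi\dot c\|_\infty\le\varepsilon. \tag{2}
$$
Since $\Pi\nabla=\nabla$, every Boolean $z$ satisfies
$$
\sum_{a=(v\to w)}c_az_v(1-z_w)=\sum_e\big[\bar c_e(\nabla_ez)^2+(\Pi\dot c)_e\nabla_ez\big]. \tag{3}
$$
A thin set therefore occupies at most a fraction $p+2\varepsilon<1/2$ of every directed cut of $Q$.

#### 2.3.2 Exchange among clusters

A *tag* of a string $\rho\in\mathbb F_q^{\lambda}$ is a pair $(\xi,\sum_i\rho_i\xi^{i-1})$, where $\xi\in\mathbb F_q$ is fresh and uniform. A string *matches* the tag if it gives the same value at $\xi$. A different string of the same length, fixed before $\xi$ is drawn, matches with probability at most $\lambda/q$. We call such a match a *collision*. Strings are padded to fixed lengths.

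Set $H=\lceil2m/\varepsilon\rceil$ and $\zeta=\varepsilon/(4m)$.

> **Algorithm 1: Exchange on $Q$.** Each vertex $v$ has an input record $\rho_0^v$. For $h=0,\dots,H$:
>
> 1. Each $v$ sends $\rho_h^v$ along all its routes. Each receiver $o$ stores the well-formed records arriving on routes from $v$ in a list $\mathcal L_h^v$. Its list for itself is $\{\rho_h^o\}$.
> 2. If $h<H$, each $v$ then draws a tag of $\rho_h^v$ and sends it on its outgoing edges in $Q$. The record $\rho_{h+1}^v$ consists of this tag and, for every incoming edge of $Q$, the tag or $\bot$ received there.
>
> Finally, each receiver runs the decoder below.

The decoder has variables $\hat\rho_h^v\in\mathcal L_h^v$, and one variable $(c_{e^+},c_{e^-})\in\{0,1\}^2$ for each link of $Q$. It seeks a probability distribution for every set of at most four variables, with consistent marginals. Let $\tilde{\mathbb E}$ denote the resulting expectation, extended linearly. The constraints, for every $h<H$, are as follows.

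**(P1)** With probability one, $\hat\rho_h^v$ matches the own-tag entry of $\hat\rho_{h+1}^v$. For each edge $a=(v\to w)$, with probability one, either $c_a=1$ or $\hat\rho_h^v$ matches the $a$-entry of $\hat\rho_{h+1}^w$. Nothing matches $\bot$.

**(P2)** For every link $e=\{v,w\}$, and the indicator $J$ of any value of the pair $(\hat\rho_h^v,\hat\rho_h^w)$,
$$
|\tilde{\mathbb E}[(\Pi\dot c)_eJ]|\le\varepsilon\,\tilde{\mathbb E}J.
$$

**(P3)** For all functions $\phi_v:\mathcal L_h^v\to\mathbb R$, evaluated at $\hat\rho_h^v$, and with $\|\phi\|^2=\sum_{v,\rho}\phi_v(\rho)^2$,
$$
\tilde{\mathbb E}\Big(\sum_v\phi_v\Big)^2\ge-\zeta\|\phi\|^2,\qquad
\tilde{\mathbb E}\sum_e(p+\varepsilon-\bar c_e)(\nabla_e\phi)^2\ge-\zeta\|\phi\|^2.
$$

Consistency, (P1) and (P2) define a rational polytope, while (P3) bounds eigenvalues of matrices that depend linearly on the unknowns. The ellipsoid method [11] therefore finds a feasible point in polynomial time whenever one exists with $\zeta=0$. Feasibility of the returned point can be checked exactly.

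If a feasible point is found, the decoder outputs, for each $v$, the value of $\hat\rho_0^v$ with the largest probability. Otherwise it outputs $\bot$.

**Remark 1 (Related techniques).** Selecting from a list by a short hash is familiar in coding theory [12]. So is turning a uniqueness proof into a semidefinite decoder [13]. Here the hashes travel over compromised edges themselves, which is why they are chained through many stages.

#### 2.3.3 Guarded flooding and audits

Every edge is initially *open*, and its receiver may permanently *close* it.

In a *guarded flood* within a cluster, the source starts with a value and the other members start empty. At each step, members send their states on all edges inside the cluster. Each combines its own state with those received on open edges. Empty states are ignored, equal values are retained, and a conflict or a $\bot$ gives $\bot$. After $n-1$ steps each member outputs its state.

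A transmission between leaders has three parts. The sending leader floods its messages within its cluster. The appropriate member transmits over the physical edge, whether or not it is open. The receiving member floods what it received within its own cluster. This takes $2n-1$ steps.

> **Framework 1: Audits.** Divide time into equal *periods*, each long enough for the following operations. In every period after the first, run them in parallel for all merges $j$, using the clusters that existed just before merge $j$.
>
> 1. For each edge of level $j$, its sender draws a tag of everything it sent on that edge in the previous period. It floods the tag within its cluster.
> 2. The leaders of $Q_j$ run Algorithm 1. Their inputs are the collected tags, with $\bot$ for failed floods.
> 3. Each leader floods its decoded outputs within its cluster.
> 4. If the receiver of a level-$j$ edge obtains a tag that does not match its received transcript, it closes the edge at the end of the period.

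Transcripts include both audit and optimization traffic. Charging disruptions to detected faults follows the idea of dispute control [14]. Here a fault is known only to its receiver, so the agents need not agree on which edges are closed.

#### 2.3.4 Zeroth-order update

Let $\tau\le n-1$ be a known bound on the directed diameter of $G\setminus A$. The choice $\tau=n-1$ is valid on the event of Lemma 1 below. Put $b=\tau B$, $\delta=r/T$ and $X_\delta=(1-\delta/r)X$. Divide the rounds into *blocks* of length $b$.

Agent 1 runs three copies of the learner of Lemma A3 on $X_\delta$, one for each residue of the block index modulo 3. They start at $0$ and use $\mathcal V=C_1n^2L^2T(b+d/n)$, where $C_1$ is a large absolute constant. Let $\bar x_k$ be the point proposed for block $k$.

> **Algorithm 2: Optimization.** Run the following alongside Framework 1. Each flood covers all of $G$ and lasts $\tau$ steps.
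>
> 1. In block $k-1$, agent 1 floods $\bar x_k$, rounded to within $D/T$. Let $\hat x_k$ be the projection of the rounded point onto $X_\delta$. Set $\hat x_1=0$.
> 2. In block $k$, each agent plays $\hat x_k$. In each round it draws an independent uniform $u_t^i\in\mathbb S$ and computes
> $$g_t^i=\frac d{2\delta}\big[f_t^i(\hat x_k+\delta u_t^i)-f_t^i(\hat x_k-\delta u_t^i)\big]u_t^i.$$
> An agent whose flood returned $\bot$ plays $0$ instead.
> 3. In block $k+1$, each agent floods its sum of estimates from block $k$, rounded toward zero to within $L/T$. If it missed $\hat x_k$, it floods a failure notice.
> 4. If agent 1 receives $n$ vectors, each of norm at most $bdL$, it sets $g_k$ to their sum. Otherwise it sets $g_k=0$. It gives $g_k$ to the corresponding learner, which returns $\bar x_{k+3}$.

## 3. Consensus of Estimates and Bounds on Regret

### 3.1 Theoretical analysis of the communication scheme

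Call $A$ *regular* if, at every merge $j$, its indicator is thin on $Q_j$ and each route family contains a route avoiding $A$.

**Lemma 1.** Under Assumptions 2 and 3, a randomized design running in time $n^{O(\omega)}$ produces $n^{O(\omega)}$ routes of length $O(\omega\ln n)$ such that $A$ is regular with probability at least $1-1/n$.

*Proof:* See Appendix B.

Regularity depends only on the design and the placement. One event therefore serves all horizons, losses and attacks.

**Lemma 2.** Suppose that $A$ is regular and that no listed record collides with a tag in Algorithm 1. Suppose that every transmission between leaders over an edge outside $A$ delivers either the correct message or $\bot$. Then:

a) every decoder outputs either all the correct inputs or $\bot$;

b) if all those transmissions deliver the correct message, every decoder outputs all the correct inputs.

*Proof:* See Appendix C.

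Call block $k$ *good* if all agents play $\hat x_k$ and $g_k$ is the sum of their true rounded reports. Otherwise call it *bad*. We count the last two blocks as bad and set $g_k=0$ for them.

**Theorem 1 (Consensus of estimates).** Let Assumptions 1–3 hold, let $A$ be regular, and let $\tau$ bound the diameter of $G\setminus A$. For a suitable prime $q=(n^\omega dT/\varepsilon)^{O(1)}$ and every attack, the following hold with probability at least $1-(dT)^{-3}$.

i) No edge outside $A$ is closed, and every flood returns its source's value or $\bot$.

ii) Open edges are altered in at most $2mn$ periods.

iii) The number of bad blocks is at most $T_0/b$, where
$$
T_0=O\big(\varepsilon^{-1}Bm^2n^2\omega\ln n\big).
$$
In particular, all agents make identical decisions in all but $T_0$ rounds.

Message length and computation per round are at most $n^{O(\omega)}\mathrm{poly}(d,\log T,1/\varepsilon)$. Loss evaluations, projections and the real operations of Algorithm 2 are counted at unit cost.

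*Proof:* See Appendix D.

The complexity is polynomial for every fixed $\eta>0$. For $\eta=0$, its dependence on $n$ is $n^{O(\log\log n)}$.

### 3.2 Theoretical analysis of the regret

**Theorem 2.** Under Assumptions 1–3, the following holds with probability at least $1-1/n$ over the design and $A$. For $\tau=n-1$, or any smaller bound on the diameter of $G\setminus A$, and for all losses, comparators, attacks and agents $i$,
$$
\mathbb E[\mathrm{regret}_T^i]\le C\,nL\sqrt{D(D+P_T)\Big(\tau B+\frac dn\Big)T}+C\,dnLD\,T_0. \tag{4}
$$
Here $C$ is an absolute constant, the expectation is over the online random choices, and the algorithm does not know $P_T$.

*Proof:* See Appendix E.

**Remark 2 (Path variation).** The regret is sublinear whenever $P_T=o(T)$. For arbitrary comparators, the order $\sqrt{T(1+P_T)}$ is optimal even for one agent with full information [15]. The first term of (4) is the bound that Algorithm 2 has on the attack-free network $G\setminus A$. Ignorance of $A$ and the attack contribute only the second term, which does not grow with $T$.

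**Theorem 3 (Sharpness).** Consider any algorithm, with unlimited computation and message length. Call a placement *fatal* if some losses satisfying Assumption 1, some attack and some constant comparator give an agent expected regret at least $LrT$.

i) If $p=1/2$, then on every network the placement is fatal with probability at least $1/2$.

ii) Let $0<p<1/2$, and let all directed edges be compromised independently. On every $\kappa$-regular network with $\kappa\le\ln n/(2\ln(1/p))$, including the $\kappa$-edge-connected ones, the placement is fatal with probability at least $1-e^{-\sqrt n}$.

*Proof:* See Appendix F.

### 3.3 Comparison with the trusted-backbone setting

Our assumptions and those of [1] are incomparable. That work permits unknown directed topologies and arbitrary attacks outside the backbone, and its updates are light. We remove the backbone and the protected feedback, but need a known two-way network and random placement. Our constants and polynomial degrees are large, so we claim no practical advantage.

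**Remark 3 (Worst-case placement).** One might hope to tolerate every placement occupying a small constant fraction of each cut. A polynomial-time broadcast protocol for this model on all networks would solve Max-Cut on unweighted instances that are Bilu–Linial stable with a large constant parameter.

Indeed, for such an instance, the links left uncut by the optimal signs $\sigma_v$ form a small fraction of every cut. Run the protocol on the bipartite double cover, giving opposite bits to the two copies of the source. The copies $(v,\sigma_v)$ see an execution on $G$ in which only the uncut links are attacked, and so do the copies $(v,-\sigma_v)$. Their outputs reveal $\sigma$ up to sign. We know of no polynomial-time algorithm for constant stability; the algorithm of [16] needs stability of order $\sqrt{\log n}\log\log n$.

## 4. Conclusion

On known two-way networks with slightly more than logarithmic edge connectivity, randomly placed Byzantine edges can be tolerated in polynomial time at every rate below one half. No trusted edge is needed, and the attack adds only a horizon-independent term to the regret bound. It remains open to reach polynomial complexity at connectivity $C_p\log n$, and to treat unknown or one-way topologies.

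## Appendix A. Commonly used results

**Lemma A1.**

a) ([17]) A multigraph with $N$ vertices and minimum cut at least $\gamma>0$ has at most $N^{2j}$ cuts of size at most $j\gamma$, for each integer $j\ge1$.

b) ([18]) Let $Y$ be a sum of independent positive semidefinite $M\times M$ matrices, each of norm at most $\theta$, with $\|\mathbb EY\|=p$. Then
$$\Pr(\|Y\|\ge p+\varepsilon)\le M\exp\big(-\varepsilon^2/((2p+\varepsilon)\theta)\big).$$

c) (Kirchhoff) In a connected multigraph, $\Pi_{ee}$ is the effective resistance of $e$. It equals the fraction of spanning trees containing $e$.

d) ([19]) A $\lambda$-edge-connected multigraph on $N$ vertices has at least $(\lambda/2)^{N-1}$ spanning trees.

**Lemma A2** ([20], [21]). Let $f$ be convex and $L$-Lipschitz on $X$, and let $\hat f(x)$ be its average over $x+\delta\mathbb B$. On $X_\delta$, the function $\hat f$ is convex and $L$-Lipschitz, and $|\hat f-f|\le L\delta$. The two-point estimator $g$ at $x$ satisfies
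$$\mathbb Eg=\nabla\hat f(x),\qquad \|g\|\le dL,\qquad \mathbb E\|g\|^2=O(dL^2).$$

The next learner is a variant of the one in [15].

**Lemma A3.** Run projected gradient descent with each stepsize $2^jD/\sqrt{\mathcal V}$, $0\le j\le\lceil\log_2T\rceil$. Average the iterates using exponential weights on the linear losses $\langle g_k,\cdot\rangle$, with rate $1/(D\sqrt{\mathcal V})$ and prior proportional to $1/((j+1)(j+2))$. For any sequence of at most $T$ vectors $g_k$, and comparators $\bar y_k\in X_\delta$ of path length at most $P\le DT$,
$$
\sum_k\langle g_k,\bar x_k-\bar y_k\rangle\le\sqrt{D(D+2P)}\Big(2\sqrt{\mathcal V}+\frac{\sum_k\|g_k\|^2}{\sqrt{\mathcal V}}\Big).
$$

*Proof:* Put $S=\sum_k\|g_k\|^2$, and choose $j$ with $2^j\le\sqrt{1+2P/D}<2^{j+1}$. Telescoping squared distances bounds the regret of stepsize $a$ by $(D^2+2DP)/(2a)+aS/2$. By Hoeffding's lemma, exponential weighting adds at most $D\sqrt{\mathcal V}\ln((j+1)(j+2))+DS/(8\sqrt{\mathcal V})$. Now use $\ln((j+1)(j+2))\le2^j$. $\square$

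## Appendix B. Proof of Lemma 1

Fix a merge, and let $G'$ be the contracted multigraph. It is $\kappa$-edge-connected. Set
$$
\alpha=\Big\lceil\frac{\ln n}{1+\eta\ln\ln n}\Big\rceil^{-1},\qquad \theta=\frac{\varepsilon^2}{10\ln n}.
$$
We first find a subgraph $R$ that carries the routes, and then find $Q$ inside it. The density potential below follows the sublinear-expander method of Komlós and Szemerédi, as developed in [22].

**Step 1: selecting $R$.** For a set $U$ of at least two vertices, spanning $e(U)$ links, define
$$
\Delta(U)=\frac{e(U)}{(|U|-1)|U|^\alpha}.
$$
Start with $U=V(G')$. Since $n^\alpha\le e(\ln n)^\eta$, condition (1) gives $\Delta(U)\ge\kappa/(2n^\alpha)\ge6/\theta$.

Write $R=G'[U]$. Call a nonempty proper set $S\subset U$ *improving* if one of $S$ and $U\setminus S$ has at least two vertices and potential at least $\Delta(U)$.

Given an edge set $A'$ and a source $s\in U$, define $\psi$ on $R$ by
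$$
\psi(s)=1,\qquad \psi(v)=\frac1{2\deg v}\sum_{(w\to v)\notin A'}\psi(w)\quad(v\ne s). \tag{B.1}
$$
The unique solution is $\psi(v)=\sum_t2^{-t}p_t(v)$. Here $p_t(v)$ is the probability that a random walk from $v$ first reaches $s$ at time $t$ and that its reversal avoids $A'$.

First test whether a minimum cut of $R$ is improving. If it is not, draw $n^4$ independent samples $A'$ from the placement law. For each sample and each source, test all nonempty proper superlevel sets of $\psi$. Whenever an improving set is found, replace $U$ by the corresponding side and restart. Stop when all tests pass. Each restart shrinks $U$ without decreasing $\Delta(U)$.

For a given $U$, let $\pi$ be the probability that one sample yields an improving set. The probability that $U$ passes while the true $A$ yields one is at most $\pi(1-\pi)^{n^4}\le n^{-4}$. At most $n^2$ sets $U$ occur over all merges. Thus, except with probability $n^{-2}$, no superlevel set for the true $A$ is improving in any selected $R$.

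**Step 2: sets that are not improving.** Let $R$ have $N$ vertices and $M$ links, and put $\gamma=M/(N-1)\ge6/\theta$. Let $\partial S$ be the set of links leaving $S$. If $S$ is not improving, then
$$
e(S)\le\gamma(|S|-1)(|S|/N)^\alpha,
$$
and the same holds for $U\setminus S$. Subtracting both bounds from $M$ gives $|\partial S|\ge\gamma$. The minimum-cut test therefore ensures that $R$ has edge connectivity at least $\gamma$.

Next put
$$x=|S|/N,\qquad u=e(S)/M,\qquad \beta=|\partial S|/M,\qquad \nu=u+\beta/2.$$
Thus $\nu$ is the fraction of the total degree in $S$. We have $u\le x^{1+\alpha}$ and $e(U\setminus S)/M\le1-x$. The latter gives $x\le u+\beta$, and hence
$$
\nu-\beta/2=u\le(\nu+\beta/2)^{1+\alpha}\le\nu^{1+\alpha}+\beta.
$$
The same argument applies to the complement. With $\bar\nu=\min\{\nu,1-\nu\}$, we obtain
$$
\frac{|\partial S|}{2M}\ge\frac{I(\nu)}3,\qquad I(\nu)=\bar\nu-\bar\nu^{1+\alpha}. \tag{B.2}
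$$

**Step 3: a lower bound on $\psi$.** By Lemma A1(a) and Hoeffding's inequality, at least half of every directed cut of $R$ lies outside $A$, except with probability
$$
\sum_{j\ge1}2n^{2j+2}e^{-32\varepsilon^2j\gamma}\le n^{-10}.
$$
Assume this and the event of Step 1. Fix $s$ and take $A'=A$. For integers $a\ge0$, let $S_a=\{\psi\ge4^{-a}\}$, with degree fraction $\nu_a$.

By (B.1), a vertex $v\in S_{a+j}\setminus S_{a+j-1}$, where $j\ge1$, receives at most $8\cdot4^{-j}\deg v$ uncompromised edges from $S_a$. A vertex with $\psi(v)=0$ receives none. If $S_a\ne U$, then (B.2) gives
$$
I(\nu_a)/6\le8\sum_{j\ge1}4^{-j}(\nu_{a+j}-\nu_a).
$$
Consequently, some $j\ge1$ satisfies
$$
\nu_{a+j}\ge\nu_a+2^jI(\nu_a)/48. \tag{B.3}
$$

Let $F(\nu)=\nu+I(\nu)/48$. Since $I$ is 1-Lipschitz, $F$ is increasing and $I(F(\nu))\le2I(\nu)$. Its iterates therefore satisfy $F^j(\nu)\le\nu+2^jI(\nu)/48$. Applying (B.3) repeatedly produces indices $0=a_0<a_1<\cdots$ with
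$$
\nu_{a_i}\ge F^{a_i}\big(1/(2M)\big),
$$
ending when $S_{a_i}=U$.

To bound these indices, put $\lambda=\ln(1/\bar\nu)$. Then $I(\nu)\ge\bar\nu\min\{\alpha\lambda,1\}/2$. Apart from the one iteration that crosses $1/2$, each iteration of $F$ changes $\lambda$ by at least $\min\{\alpha\lambda,1\}/200$. The change is downward before the crossing and upward after it. As $\lambda$ ranges over $[\ln2,\ln(2M)]$, the iterates exceed $1-1/(2M)$ after
$$
O(\ln n+\alpha^{-1}\ln\ln n)=O(\omega\ln n)
$$
iterations. This bounds every $a_i$ with $S_{a_i}\ne U$.

The final jump in (B.3) is at most $\log_2(48/I(\nu_a))=O(\ln n)$. Thus, for an integer $\ell=O(\omega\ln n)$ depending only on $n$ and $\eta$,
$$
\psi(v)\ge4^{-\ell}\quad\text{for all }s,v\in U.
$$

**Step 4: sampling routes.** The series for $\psi$ now gives $\sum_{t\le2\ell}p_t(v)\ge4^{-\ell}/2$. For each pair $(s,v)$, sample $\lceil10\cdot4^\ell\ln n\rceil$ walks of length $2\ell$ from $v$. Keep those that reach $s$, truncate them at the first visit, and reverse them. One of them avoids $A$, except with probability $n^{-5}$. Over all pairs and merges, the failure probability is at most $n^{-2}$.

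**Step 5: selecting $Q$.** Subgraphs of small resistance also appear in [23]; we use a direct construction. Put $\mu=\lceil\gamma/2\rceil$. Starting from $R$, repeat the following while some link has resistance greater than $\theta$ in its component:

- delete that link;
- then delete cuts of fewer than $\mu$ links until every component is a single vertex or is $\mu$-edge-connected.

Let $\mathcal T$ be the product of the numbers of spanning trees of the components, and let $k$ be the number of components. Define
$$
\Psi=\ln\mathcal T-(N-k)\ln\frac{\mu-1}2.
$$
Lemma A1(d) gives $\Psi\ge0$ after each iteration. Initially $\mathcal T\le\binom M{N-1}\le(e\gamma)^{N-1}$ and $\mu-1\ge\gamma/3$, so $\Psi\le3(N-1)$.

The first operation removes no bridge, and it lowers $\Psi$ by at least $\theta$ by Lemma A1(c). The second splits a $(\mu-1)$-edge-connected component into, say, $j$ parts. A spanning tree of each part, together with a spanning tree of the graph obtained by contracting the parts, forms a spanning tree of the component. There are at least $((\mu-1)/2)^{j-1}$ trees of the latter kind. Hence the second operation does not increase $\Psi$.

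In total, the first operation removes at most $3(N-1)/\theta\le M/2$ links. The second removes at most $(\mu-1)(N-1)<M/2$. Some link therefore survives. Let $Q$ be its component. In $Q$, every $\Pi_{ee}$ is at most $\theta$.

**Step 6: thinness.** Let $\chi$ be the indicator of $A$, and let $\Pi_e$ be column $e$ of $\Pi$. The choice of $Q$ is independent of $A$. The matrices $\bar\chi_e\Pi_e\Pi_e^\top$ are independent and have norm at most $\theta$, and their expectations sum to $p\Pi$. By Lemma A1(b), the first condition in (2) fails with probability at most $n^{-7}$.

The variables $\dot\chi_e\in[-1/2,1/2]$ are independent and centered, and $\sum_f\Pi_{ef}^2=\Pi_{ee}\le\theta$. By Hoeffding's inequality, the second condition fails with probability at most $2n^3e^{-2\varepsilon^2/\theta}=2n^{-17}$.

Summed over all steps and merges, the failure probabilities are less than $1/n$. Step 4 takes time $n^{O(\omega)}$, and the other steps take polynomial time. $\square$

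## Appendix C. Proof of Lemma 2

Fix a receiver $o$ and any feasible $\tilde{\mathbb E}$. Let $Q$ have $N$ vertices and $M$ links, and let $\chi$ be the indicator of $A$. Define
$$
z_h^v=\mathbf 1\{\hat\rho_h^v\ne\rho_h^v\},\qquad \Gamma_h=\tilde{\mathbb E}\sum_e(\nabla_ez_h)^2.
$$
If a true record is missing from its list, the corresponding $z_h^v$ is identically one. We always have $z_h^o=0$.

**False records propagate.** Suppose that $\hat\rho_{h+1}^w$ is the true record. Its own-tag entry is then a tag of $\rho_h^w$. By (P1) and the absence of collisions, $\hat\rho_h^w$ is true. Hence $z_h^w\le z_{h+1}^w$.

Suppose in addition that $a=(v\to w)$ has $\chi_a=c_a=0$. The $a$-entry of the true record is either the tag of $\rho_h^v$ or $\bot$. By (P1), $\hat\rho_h^v$ matches this entry, so $\hat\rho_h^v$ is true as well. Therefore, for every edge $a=(v\to w)$,
$$
z_h^v(1-z_h^w)\le(\chi_a+c_a)z_h^v(1-z_h^w)+z_{h+1}^w-z_h^w. \tag{C.1}
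$$
This inequality involves four variables and holds on the support of their distribution. We may thus apply $\tilde{\mathbb E}$ to it.

**Each of $\chi$ and $c$ accounts for less than half of the cut.** Identity (3) is preserved by $\tilde{\mathbb E}$. Indeed, it combines one three-variable identity per link with a coefficientwise identity that is bilinear in $c$ and $z$.

Apply the second inequality of (P3) with $\phi_v=1-z_h^v$, for which $\|\phi\|^2\le N$. This gives
$$
\tilde{\mathbb E}\sum_e\bar c_e(\nabla_ez_h)^2\le(p+\varepsilon)\Gamma_h+\zeta N.
$$
Since $|\nabla_ez_h|=(\nabla_ez_h)^2$, constraint (P2) gives $\tilde{\mathbb E}\sum_e(\Pi\dot c)_e\nabla_ez_h\le\varepsilon\Gamma_h$. By (3),
$$
\tilde{\mathbb E}\sum_{a=(v\to w)}c_az_h^v(1-z_h^w)\le(p+2\varepsilon)\Gamma_h+\zeta N. \tag{C.2}
$$

Let $K$ be the matrix of the quadratic form $\sum_e(p+\varepsilon-\bar\chi_e)(\nabla_ez)^2$. By thinness, $K\succeq0$, and its trace is at most $M$. By the first inequality of (P3), the matrix $Z_{vw}=\tilde{\mathbb E}[(1-z_h^v)(1-z_h^w)]$ has all eigenvalues at least $-\zeta$. Thus $\operatorname{tr}(KZ)\ge-\zeta M$. Together with $\|\Pi\dot\chi\|_\infty\le\varepsilon$ and (3), this yields
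$$
\tilde{\mathbb E}\sum_{a=(v\to w)}\chi_az_h^v(1-z_h^w)\le(p+2\varepsilon)\Gamma_h+\zeta M. \tag{C.3}
$$

**Conclusion.** Sum (C.1) over all edges and apply (C.2) and (C.3). Since $1-2(p+2\varepsilon)=4\varepsilon$ and $N+M\le3m$,
$$
4\varepsilon\Gamma_h\le3m\zeta+\sum_w\deg_Q(w)\,\tilde{\mathbb E}(z_{h+1}^w-z_h^w). \tag{C.4}
$$
For any vertex $s$, summing differences along a path from $s$ to $o$ gives $\Gamma_h\ge\tilde{\mathbb E}z_h^s\ge\tilde{\mathbb E}z_0^s$. Averaging (C.4) over $h<H$ and telescoping, we obtain
$$
\tilde{\mathbb E}z_0^s\le\frac{3m\zeta+2m/H}{4\varepsilon}\le\frac7{16}.
$$
Every feasible point thus gives the true input of $s$ probability greater than $1/2$. This proves a).

Under the hypothesis of b), regularity places every true record in its list. The point mass on the true records and $c=\chi$ satisfies (P1)–(P3) with $\zeta=0$. The solver therefore finds a feasible point, and the argument above applies. $\square$

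## Appendix D. Proof of Theorem 1

**Sizes and collisions.** A record contains $O(m)$ field elements, and there are $n^{O(\omega)}$ routes. A period needs
$$
\ell_{\rm per}=O(Hn\omega\ln n)
$$
steps, and $\ell_{\rm per}\ge\tau$. Algorithm 2 adds $O(nd\log(dT))$ bits per message. Measured in field elements, all string lengths thus have bounds independent of $q$.

Each tag is drawn after the relevant lists or transcript have been fixed. A union bound shows that some collision occurs with probability at most $(n^\omega dT/\varepsilon)^{O(1)}/q$. Choose $q$ to make this at most $(dT)^{-3}$, and assume from now on that there is no collision. The complexity bounds follow from these sizes, since the decoder has polynomial size in its lists and only two periods of traffic are stored.

**Proof of i).** By (3) and thinness, the uncompromised edges of each $Q_j$ are strongly connected. By induction on the merges, the uncompromised edges inside every cluster are strongly connected. In particular, $G\setminus A$ has diameter at most $n-1$.

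Suppose that no uncompromised edge has yet been closed. Floods then have two properties.

1. Every output is the source's value or $\bot$. Induction along an uncompromised path shows that each member reaches one of these two states, and afterwards it stays among them.
2. If no open edge inside the cluster is altered during the flood, every output is the source's value. In that case no other nonempty state is ever introduced.

Property 1 gives the hypothesis of Lemma 2. Hence any tag obtained in step 4 of Framework 1 is the sender's true tag. The transcript of an uncompromised edge matches that tag, so the edge remains open. Induction over periods proves i).

**Proof of ii).** Let $j_\pi$ be the least level of an open edge altered in period $\pi$, with $j_\pi=\infty$ if there is none. Suppose that $j_\pi=j<\infty$, and let $a$ be an edge attaining it.

If $j_{\pi+1}\ge j$, all floods of audit $j$ succeed in period $\pi+1$, because they use only edges of level below $j$. By Lemma 2(b), the receiver of $a$ obtains the sender's tag. There is no collision, so $a$ is closed by the end of period $\pi+1$.

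Otherwise $j_{\pi+1}<j_\pi$. Levels lie in $\{1,\dots,n-1\}$, so this can happen at most $n-2$ times in a row. Hence, whenever $j_\pi<\infty$, some edge is newly closed at the end of one of the periods $\pi,\dots,\pi+n-1$.

Each closure accounts for at most $n$ such periods. If the horizon ends before a pending closure, an edge of $A$ is still open, and we charge the at most $n$ remaining periods to it. The total is at most $n|A|\le2mn$.

**Proof of iii).** Apart from the last two blocks, block $k$ can be bad only if an open edge is altered in block $k-1$ or $k+1$. A period meets at most $3\ell_{\rm per}/\tau$ blocks. There are therefore at most $12mn\ell_{\rm per}/\tau+2$ bad blocks. Multiplying by $b=\tau B$ gives the stated $T_0$. $\square$

## Appendix E. Proof of Theorem 2

Fix a design and a regular $A$, which Lemma 1 provides with the stated probability. We may assume $b\le T$, since the regret is always at most $nLDT$.

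Let $\hat g_k$ be the sum of the unrounded estimates that all agents would obtain at $\hat x_k$ during block $k$. The point $\hat x_k$ is determined before these directions are drawn. By Lemma A2 and independence,
$$
\mathbb E[\hat g_k\mid\text{past}]=\sum_{t\in\text{block }k}\sum_i\nabla\hat f_t^i(\hat x_k),\qquad
\mathbb E\|\hat g_k\|^2\le(nbL)^2+O(nbdL^2).
$$

In a good block, $\|g_k-\hat g_k\|\le nL/T$. On the event of Theorem 1, a bad block has $g_k=0$. In all cases, both vectors have norm at most $nbdL$. The exceptional event has probability at most $(dT)^{-3}$. Hence, for $C_1$ large enough,
$$
\sum_k\mathbb E\|g_k\|^2\le\mathcal V,\qquad
\sum_k\mathbb E\|g_k-\hat g_k\|=O(dnLT_0). \tag{E.1}
$$
These estimates allow the adversary to choose which blocks to disrupt after seeing the directions.

Let $\bar y_k$ be $1-\delta/r$ times the comparator at the start of block $k$. Let $P^{(k)}$ be the comparator's path length within that block. Freezing the comparator in each block costs at most
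$$
nLb\sum_k\min\{D,P^{(k)}\}\le nLb\sum_k\sqrt{DP^{(k)}}\le nL\sqrt{2bTDP_T}.
$$
Smoothing and shrinking cost $O(nLD)$ in total. So does replacing $\hat x_k$ by $\bar x_k$ in the linearized loss, because $\|\hat x_k-\bar x_k\|\le D/T$ and the conditional mean of $\hat g_k$ has norm at most $nbL$. Playing a point other than $\hat x_k$ in bad blocks costs $O(nLDT_0)$ in expectation.

By convexity and the second bound in (E.1),
$$
\mathbb E[\mathrm{regret}_T^i]\le\mathbb E\sum_k\langle g_k,\bar x_k-\bar y_k\rangle+nL\sqrt{2bTDP_T}+O(dnLDT_0).
$$
Each residue class of blocks has comparator path length at most $P_T$. Apply Lemma A3 to the three learners and use the first bound in (E.1). The first term is then at most $9\sqrt{D(D+2P_T)\mathcal V}$, which proves (4). $\square$

## Appendix F. Proof of Theorem 3

Condition on any offline design. Give one agent $s$ the losses $f_t^s(x)=\sigma Lx[1]$, where $\sigma\in\{-1,1\}$, and give all other agents zero loss. Compare with the best fixed point.

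Suppose that the decisions of another agent have the same law in two executions with opposite signs. Its two expected regrets then sum to
$$
LT\big(\max_{x\in X}x[1]-\min_{x\in X}x[1]\big)\ge2LrT,
$$
so one of them is at least $LrT$.

i) Let $O$ be the set of edges leaving $s$. The set $S=A\cap O$ is a uniform subset of $O$. The adversary simulates a copy of $s$ with sign $-\sigma$, feeds it the messages received by $s$, and substitutes its messages on $S$. The executions with parameters $(\sigma,S)$ and $(-\sigma,O\setminus S)$ give the same law to the views of all other agents. At least one of $S$ and $O\setminus S$ therefore makes the placement fatal.

ii) Each agent has all its outgoing edges in $A$ with probability $p^\kappa\ge n^{-1/2}$, and these events are independent. Such an agent $s$ exists with probability at least $1-e^{-\sqrt n}$. The adversary suppresses all its messages, which makes the other agents' decisions independent of $\sigma$. $\square$
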